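\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

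\title{Sharp Logarithmic Error Rates for Wald Inference on Gaussian-Smoothed Wasserstein Costs under Finite Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The plug-in estimator of the Gaussian-smoothed cost \(W_p(\mu*\gamma_\sigma,\nu*\gamma_\sigma)^p\) on \(\R^d\) is asymptotically normal when \(p>1\), \(\sigma\) is fixed, and two distinct laws have moments of order \(q>d+2p\). We determine the accuracy of the resulting inference. Let both sample sizes be of order \(N\), and put \(\omega=(\log N)^{-(q-2p)/4}\). Consider the worst case over a \(q\)th moment ball, with the cost and the asymptotic variance bounded below by a small constant. The mean remainder of the first-order expansion has exact order \(\omega/\sqrt N\), the Berry--Esseen error has exact order \(\omega\), and the coverage error of the two-sided Wald interval has exact order \(\omega^2\). The minimax rate in probability for estimating the asymptotic variance is \(\omega^2\), and sample splitting attains it. Finally, every uniformly root-\(N\) consistent one-sided confidence bound has worst-case coverage error at least of order \(\omega/\sqrt{\log\log N}\).
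\end{abstract}

\noindent\textbf{Keywords:} Gaussian-smoothed Wasserstein distance; Berry--Esseen bound; coverage error; minimax lower bound; Kantorovich potentials.

\noindent\textbf{MSC 2020:} 49Q22; 60F05; 62G15; 62C20

\section{Introduction}
Gaussian smoothing makes it possible to estimate a transport cost at the root-\(N\) rate in every dimension, and to attach a Wald interval to the estimate. For a sample mean, any moment of order above two makes the error of such an interval polynomially small. This paper shows that the smoothed transport cost behaves differently. Over a moment ball of any fixed order \(q>d+2p\), the error decays like a power of \(\log N\), and we find that power.

Let \(\gamma_\sigma=N(0,\sigma^2I_d)\) and \(\mu^\sigma=\mu*\gamma_\sigma\). Let \(\mu_m,\nu_n\) be the empirical measures of independent samples \(X_1,\ldots,X_m\) from \(\mu\) and \(Y_1,\ldots,Y_n\) from \(\nu\). Write
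\[
T=T(\mu,\nu)=W_p(\mu^\sigma,\nu^\sigma)^p,\qquad
\wh T=T(\mu_m,\nu_n),\qquad
\lambda=\frac m{m+n},\qquad N=\frac{mn}{m+n}.
\]
Let \(h,k\) be the Kantorovich potentials of \((\mu^\sigma,\nu^\sigma)\) convolved with \(\gamma_\sigma\). The remainder of the first-order expansion and the asymptotic variance are
\[
\cR=\wh T-T-(\mu_m-\mu)h-(\nu_n-\nu)k,\qquad
\tau^2=(1-\lambda)\Var_\mu h+\lambda\Var_\nu k .
\]

The statistical study of the smoothed distance was developed in \citep{GG20,NGK21}. Asymptotic normality at \(\mu\ne\nu\) and consistency of the bootstrap were proved under a sub-Gaussian condition in \citep{GKNR24}. For unsmoothed costs, central limit theorems centered at the expected empirical cost hold under moment conditions \citep{dBL19,dBGL24}, while non-unique potentials on finite spaces lead to non-Gaussian limits \citep{SM18}. The survey \citep{dBGLR25} describes this theory.

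Our starting point is the paper of Yang and Zhang \citep{YZ26}. For a fixed pair \(\mu\neq\nu\) with moments of order \(q>d+2p\), and for \(p>1\), it gives three inferential results: \(\cR=o_{\PP}(N^{-1/2})\), a normal limit for \(\sqrt N(\wh T-T)\), and consistency of a sample-splitting estimator \(\wh\tau^2\) of \(\tau^2\). These are its Proposition~4.7, Theorem~4.8, and Proposition~4.11. None comes with a rate, and we know of no rate or lower bound for them in the literature. We obtain the exact worst-case rate in all three under the same moment condition.

Throughout, \(p>1\), \(q>d+2p\), \(\sigma\) is fixed, and \(m\) and \(n\) are comparable. Put
\[
\omega=(\log N)^{-(q-2p)/4}.
\]
Let \(\cM_\delta\) consist of the pairs in a fixed \(q\)th moment ball with \(T\ge\delta\) and \(\tau\ge\delta\), where \(\delta>0\) is a small constant. Our first result is that, uniformly over \(\cM_\delta\) and \(t\in\R\),
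\[
\PP\{\sqrt N(\wh T-T)\le t\wh\tau\}=\Phi(t-b_N/\tau)+O(\omega^2),
\qquad b_N=\sqrt N\,\E\cR\ge0,\qquad \sup_{\cM_\delta}b_N\asymp\omega .
\]
Here \(\Phi\) is the standard normal distribution function. The worst-case Berry--Esseen error therefore has order \(\omega\). The leading term cancels in the two-sided Wald interval, whose worst-case coverage error has exact order \(\omega^2\) (Theorems~\ref{thm:normal} and~\ref{thm:sharp}). A single fixed pair attains the Berry--Esseen rate at all large sample sizes, up to a factor \(\log\log N\) (Proposition~\ref{prop:fixed}).

Our second result concerns arbitrary procedures on \(\cM_\delta\). The minimax rate in probability for estimating \(\tau^2\) is \(\omega^2\), and the estimator of \citep{YZ26} with an even split attains it (Theorems~\ref{thm:var} and~\ref{thm:varlower}). Every uniformly root-\(N\) consistent one-sided confidence bound misses its nominal level by at least \(c\,\omega/\sqrt{\log\log N}\) at some pair (Theorem~\ref{thm:any}). This includes any such bound built by bootstrap or bias correction.

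The logarithm has a simple source. Gaussian noise carries almost no mass across a gap whose length is a large multiple of \(\sqrt{\log N}\). At the resolution of the sample, the potentials on the two sides of the gap are not tied together, and the cost has a corner. A cluster at distance \(R\) can have mass of order \(R^{-q}\), so the corner has size \(R^{p-q/2}\) on the root-\(N\) scale. For \(R\asymp\sqrt{\log N}\) this is \(\omega\). The upper bounds show that no other configuration is worse, in any dimension.

Two ingredients of the lower bounds come from earlier work. Widely spaced atoms were used in \citep{BJPR22,CMP25} to bound the one-sample distance \(W_p(\mu_m^\sigma,\mu^\sigma)\) from below. Hirano and Porter \citep{HP12} showed that a corner in a functional rules out locally quantile-unbiased estimation. Our corner vanishes in the limit, so we need a quantitative form of their idea.

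Section~\ref{sec:back} contains deterministic estimates for potentials. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ext} treats a fixed pair and the distance \(T^{1/p}\), and lists what remains open.

\section{Background}\label{sec:back}
\subsection{Notation and dual potentials}
Write \(\mu f=\int f\,d\mu\), \(M_r(\mu)=\int(1+|x|^r)\,d\mu\), and \(\br u=1+|u|\). The density of \(\gamma_\sigma\) is \(\varphi_\sigma\), and \(Z\) denotes independent noise with this law. The closed \(r\)-neighborhood of a set \(Q\) is \(Q^{(r)}\). The standing assumptions of all theorems are
\begin{equation}\label{eq:standing}
p>1,\quad \sigma>0,\quad q>d+2p,\quad K>1,\quad 0<\lambda_0\le\lambda\le1-\lambda_0 .
\end{equation}
We work with the classes
\[
\cM=\{(\mu,\nu):M_q(\mu)\le K,\ M_q(\nu)\le K\},\qquad
\cM_\delta=\{(\mu,\nu)\in\cM:T\ge\delta,\ \tau\ge\delta\}.
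\]
Positive constants \(c,C\) depend only on \(d,p,q,\sigma,K,\lambda_0\) and on the fixed parameters of the statement at hand. The number \(N\) is always larger than such a constant.

An event has \emph{high probability} if its probability is at least \(1-CN^{-c}\). A random variable is \emph{negligible} if its absolute value is at most \(CN^{-c}\) with high probability, and \(o_*\) denotes such a variable. A variable whose absolute mean on an event of high probability is \(O(N^{-c})\) is negligible. Conversely, a negligible variable with bounded second moment has absolute mean \(O(N^{-c})\).

We use two inequalities for independent centered variables \(\xi_i\). First, \(\E|\sum\xi_i|^r\le2\sum\E|\xi_i|^r\) for \(1\le r\le2\) \citep{vBE65}. Hence an average of at least \(cN\) i.i.d.\ variables with a bounded moment of some order above one differs negligibly from its mean. Second, if the variances sum to one and \(2<r\le3\), the distribution function of \(\sum\xi_i\) is uniformly within \(C\sum\E|\xi_i|^r\) of \(\Phi\) \citep[Chapter~5]{Petrov95}.

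Let \(\mu,\nu\) have finite \(p\)th moments, and put \(\alpha=\mu^\sigma\), \(\beta=\nu^\sigma\). There are finite, locally Lipschitz functions \(\phi\in L_1(\alpha)\) and \(\psi\in L_1(\beta)\) with
\[
\phi(u)=\inf_v\{|u-v|^p-\psi(v)\},\qquad
\psi(v)=\inf_u\{|u-v|^p-\phi(u)\},\qquad \alpha\phi+\beta\psi=T .
\]
They are unique up to opposite constants, because the densities are positive. These facts come from \citep{Villani09,GM96,dBGL24} and are collected in \citep[Lemma~2.1]{GKNR24}. We normalize by \(\alpha\phi=\beta\psi=T/2\), and set \(h=\phi*\gamma_\sigma\), \(k=\psi*\gamma_\sigma\).

Let \(M=M_p(\alpha)+M_p(\beta)\). Integrating \(\phi(u)+\psi(v)\le|u-v|^p\) in one variable gives
\begin{equation}\label{eq:above}
\phi(u)\le C(M+|u|^p),\qquad \psi(v)\le C(M+|v|^p).
\end{equation}
An optimal coupling \((U,V)\) satisfies \(\phi(U)+\psi(V)=|U-V|^p\ge0\). Therefore
\begin{equation}\label{eq:along}
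\phi(U)\ge-C(M+|V|^p),\qquad \psi(V)\ge-C(M+|U|^p)\qquad\text{a.s.}
\end{equation}
In particular, \(\|h\|_{L_{q/p}(\mu)}\le\|\phi\|_{L_{q/p}(\alpha)}\le C\) on \(\cM\). The same holds for \(k\), so \(\tau\le C\).

\begin{remark}
Lemma~2.2 of \citep{YZ26} states \eqref{eq:above} for \(|\phi|\) and \(|\psi|\). That stronger bound can fail. Take \(d=1\), \(p=2\), \(\mu=\delta_0\), and \(\nu\) with a polynomial tail. The optimal map is the derivative of the convex function \((u^2-\phi(u))/2\). A quadratic bound on \(|\phi|\) would make this map grow at most linearly, and \(\nu^\sigma\) would be sub-Gaussian. Our proofs use \eqref{eq:along} instead and do not rely on the results of \citep{YZ26}.
\end{remark}

The next lemma follows the local regularity arguments of \citep{GM96,MNW24}.

\begin{lemma}\label{lem:reg}
The potentials have the following properties.
\begin{enumerate}[label=(\roman*)]
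\item Each ball \(B(u,1)\) contains a ball of radius \(1/2\) on which \(\phi\le\phi(u)+C\).
\item Let \(\Omega\) be convex and \(|\phi|\le H\) on \(\Omega^{(1)}\), with \(H\ge1\). If \(u\in\Omega\) and \(|u-v|^p-\psi(v)\le\phi(u)+1\), then \(|u-v|^{p-1}\le3H\). Moreover, \(\phi\) is \(CH\)-Lipschitz on \(\Omega\).
\item If \(\mu,\nu\) are supported in \(B(0,D)\) with \(D\ge1\), then \(|\phi(u)|\le C(D+|u|)^p\) for all \(u\).
\end{enumerate}
\end{lemma}

\begin{proof}
Take \(v\) with \(|u-v|^p-\psi(v)\le\phi(u)+1\). For every \(u'\),
\[
\phi(u')\le\phi(u)+1+|u'-v|^p-|u-v|^p .
\]
If \(|u-v|\le1\), then (i) and the first claim of (ii) are immediate. Otherwise let \(e=(v-u)/|v-u|\). The ball \(B(u+e/2,1/2)\) lies in \(B(v,|u-v|)\), which proves (i). The choice \(u'=u+e\) gives
\[
|u-v|^{p-1}\le|u-v|^p-(|u-v|-1)^p\le2H+1 .
\]
The infimum defining \(\phi(u)\) may be restricted to these \(v\). Hence \(\phi(u')-\phi(u)\le CH|u'-u|\) for \(u\in\Omega\) and \(|u'-u|\le1\), and convexity of \(\Omega\) completes (ii).

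The upper bound in (iii) is \eqref{eq:above}. The ball in (i) has \(\alpha\)-mass at least \(c\exp\{-(|u|+D+1)^2/(2\sigma^2)\}\). This exceeds \(\beta(|v|>t)\) for \(t=C(D+|u|)\) with \(C\) large. So with positive probability \(U\) lies in that ball and \(|V|\le t\). Then \eqref{eq:along} gives \(\phi(u)+C\ge-Ct^p\).
\end{proof}

\subsection{A local stability estimate}
Polynomial stability bounds for potentials are known when the source law is suitably regular \citep{DM23,MT24}. Here the source is an arbitrary Gaussian mixture, so we use an estimate that involves only one cube.

\begin{lemma}\label{lem:stab}
Let \((\phi,\psi)\) and \((\wt\phi,\wt\psi)\) be the potentials of two smoothed pairs \((\alpha,\beta)\) and \((\wt\alpha,\wt\beta)\). Assume \(\phi\in L_1(\wt\alpha)\) and \(\psi\in L_1(\wt\beta)\), and put
\(\wt\cR=W_p(\wt\alpha,\wt\beta)^p-\wt\alpha\phi-\wt\beta\psi\).
Let \(H\ge1\) and let \(Q\) be a cube of diameter at most \(H\). Suppose that on \(Q^{(3)}\) we have \(|\phi|,|\wt\phi|\le H\) and the density of \(\wt\alpha\) is at least \(1/H\). Then, for every integer \(J\ge H\),
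\[
\sup_Q(\phi-\wt\phi)-\inf_Q(\phi-\wt\phi)\le CH^3\bigl(J^{-\kappa}+J^{d+1}\wt\cR\bigr),
\qquad \kappa=\min(p,2)-1 .
\]
\end{lemma}

\begin{proof}
Let \((U,V)\) be optimal for \((\wt\alpha,\wt\beta)\). Put
\[
G(u,v)=|u-v|^p-\phi(u)-\psi(v)\ge0,\qquad g(u)=\E[G(U,V)\mid U=u].
\]
Then \(\wt\alpha g=\wt\cR\), so \(\int_{Q^{(2)}}g\,du\le H\wt\cR\). For almost every value \((u,v)\) of \((U,V)\) and all \(z\),
\[
\begin{aligned}
\phi(u+z)-\phi(u)&\le G(u,v)+|u+z-v|^p-|u-v|^p,\\
\wt\phi(u-z)-\wt\phi(u)&\le|u-z-v|^p-|u-v|^p .
\end{aligned}
\]
For \(|z|\le1\), the second difference of \(|\cdot|^p\) at \(u-v\) with step \(z\) is at most \(C\br{u-v}^{p-1}|z|^{1+\kappa}\). Add the two inequalities and apply Lemma~\ref{lem:reg}(ii) to \(\wt\phi\). For almost every \(u\in Q^{(2)}\), this gives
\[
\phi(u+z)-\phi(u)\le\wt\phi(u)-\wt\phi(u-z)+g(u)+CH|z|^{1+\kappa}.
\]
Fix \(x,y\in Q\) and let \(z=(y-x)/J\). Summing over \(u=x+w+iz\), \(1\le i\le J\), yields for almost every \(w\in B(0,1/J)\)
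\[
\phi(y+w+z)-\phi(x+w+z)\le\wt\phi(y+w)-\wt\phi(x+w)+\sum_{i=1}^Jg(x+w+iz)+CH^3J^{-\kappa}.
\]
The average of the sum over \(w\) is at most \(CJ^{d+1}H\wt\cR\). Both potentials are \(CH\)-Lipschitz on \(Q^{(2)}\), so removing \(w\) and \(z\) from their arguments costs at most \(CH^2/J\).
\end{proof}

\section{Upper bounds under finite moments}\label{sec:upper}
Hats denote objects computed from \((\mu_m,\nu_n)\). By duality,
\[
\cR=\wh\alpha(\wh\phi-\phi)+\wh\beta(\wh\psi-\psi)\ge0 .
\]
All estimates in this section are uniform over \(\cM\) unless stated otherwise. We write them for the first marginal and use them for both.

\subsection{The remainder of the first-order expansion}
Fix \(d_0>d\) and \(q_0\) with \(\max(2p+d_0,q-d)<q_0<q\), and put \(r_0=(q-d)/p>2\). Let \(f,\wh f\) be the densities of \(\alpha,\wh\alpha\), and let \(\Delta=|\wh f^{1/2}-f^{1/2}|\). Since \(\Var\wh f(u)\le Cf(u)/N\), we have \(\E\Delta(u)^2\le C\min\{N^{-1},f(u)\}\). Consequently,
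\begin{equation}\label{eq:hell}
\E\|\wh f-f\|_1\le\frac C{\sqrt N},\qquad
\E\!\int\!\br u^{-d_0}\Delta^2\le\frac CN,\qquad
\E\!\int\!\br u^r\Delta^2\le CN^{-\frac{q-r}{q+d}}\quad(0\le r<q).
\end{equation}
The first bound uses \(\int\sqrt f\le C\), which holds because \(q>d\). For the last, split the integral at \(|u|=N^{1/(q+d)}\).

Let \(\ell=\sqrt{\eta\log N}\), where the constant \(\eta\in(0,1/8)\) is chosen in Lemma~\ref{lem:cubes}. Thus \(\omega\asymp\ell^{p-q/2}\). Tile \(\R^d\) by the cubes \(Q_j=\ell j+[-\ell/2,\ell/2)^d\), \(j\in\mathbb Z^d\). Call \(Q_j\) \emph{heavy} if \(\alpha(Q_j)\ge e^{-\ell^2}=N^{-\eta}\), and let \(\cL\) be the union of the other cubes. For \(t\ge1\) we have \(\alpha(\cL)\le Ct^dN^{-\eta}+Ct^{-q}\), so \(\alpha(\cL)\le CN^{-c}\).

Let \(\cE\) be the event that
\[
\|\wh f-f\|_1\le N^{-1/4},\qquad
\int|u|^{q_0}d\wh\alpha\le C,\qquad
\int_{|u|\ge\ell/2}|u|^{q_0}d\wh\alpha\le C\ell^{q_0-q},
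\]
and that the same holds for the second marginal. As \(q_0<q\), this event has high probability for a suitable \(C\).

On \(\cE\), let \((\wt\phi,\wt\alpha)\) be either \((\phi,\alpha)\) or \((\wh\phi,\wh\alpha)\). Let \((U,V)\) be the corresponding optimal coupling and \(\Xi=\max(1,|U|,|V|)\). By \eqref{eq:above} and \eqref{eq:along}, \(|\wt\phi(U)|\le C\Xi^p\). Under that coupling, \(\Xi^{q_0}\) has bounded mean, and \(\Xi^r\ind\{\Xi\ge\ell/2\}\) has mean at most \(C\ell^{r-q}\) for \(0\le r\le q_0\). Together with H\"older's inequality, this gives
\begin{align}
\int\bigl(|\wt\phi|^{r_0}+\wt\phi^2\br u^{d_0}\bigr)d\wt\alpha&\le C,\label{eq:m1}\\
\int_{Q_0^c}(1+\wt\phi^2)(|u|/\ell)^{d_0}d\wt\alpha&\le C\omega^2,\label{eq:m2}\\
\int_{\cL}(1+\wt\phi^2)\br u^{d_0}d\wt\alpha&\le CN^{-c}.\label{eq:m3}
\end{align}

We also use the standard truncation of dual pairs. Let \(A=N^{p/(q+d)}\), and let \(\wh\phi_A,\wh\psi_A\) be the potentials clipped to \([-A,A]\). Clipping is odd, nondecreasing, and \(1\)-Lipschitz. Hence
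\(\wh\phi_A(u)+\wh\psi_A(v)\le(\wh\phi(u)+\wh\psi(v))_+\le|u-v|^p\), and \(\alpha(\wh\phi_A-\phi)+\beta(\wh\psi_A-\psi)\le0\). It follows that
\begin{equation}\label{eq:dual}
\cR\le\wh\alpha(\wh\phi-A)_++(\wh\alpha-\alpha)(\wh\phi_A-\phi)
+\wh\beta(\wh\psi-A)_++(\wh\beta-\beta)(\wh\psi_A-\psi).
\end{equation}
Since \(|\wh f-f|\le\Delta^2+2\Delta\wh f^{1/2}\), every Borel set \(B\) satisfies
\begin{equation}\label{eq:cs}
\int_B|\wh\phi_A||\wh f-f|\le A\int\Delta^2
+2\Bigl(\int_B\wh\phi^2\br u^{d_0}d\wh\alpha\Bigr)^{1/2}
\Bigl(\int\br u^{-d_0}\Delta^2\Bigr)^{1/2}.
\end{equation}
On \(\cE\), \eqref{eq:above} gives \((\wh\phi-A)_+\le CA^{1-q/p}\br u^q\). So \eqref{eq:hell} and \(q>d+2p\) imply
\begin{equation}\label{eq:trunc}
\E\Bigl[\ind_{\cE}\,\wh\alpha(\wh\phi-A)_++A\int\Delta^2\Bigr]\le CN^{-\frac{q-p}{q+d}}\le CN^{-1/2-c}.
\end{equation}

\begin{lemma}[Stability on heavy cubes]\label{lem:cubes}
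If \(\eta\) is a sufficiently small constant, the following holds with high probability. For every heavy cube \(Q_j\) there is a number \(a_j\) such that
\[
\wh\phi_A=\wh\phi\quad\text{and}\quad|\wh\phi-\phi-a_j|\le CN^{-c}\quad\text{on }Q_j .
\]
Moreover, \(|a_0|\le C\) and
\(\sum_{j\ne0,\ Q_j\ \mathrm{heavy}}|j|^{d_0}(a_j-a_0)^2\alpha(Q_j)\le C\omega^2\).
\end{lemma}

\begin{proof}
Use \eqref{eq:dual}--\eqref{eq:trunc} with \(B=\R^d\), together with \eqref{eq:hell}, \eqref{eq:m1}, and \(\Var(\wh\alpha\phi)\le C/N\). This gives \(\E[\cR\ind_\cE]\le CN^{-1/2}\). We may therefore work on \(\cE\cap\{\cR\le N^{-1/4}\}\), which has high probability.

Let \(Q\) be heavy. Then
\begin{equation}\label{eq:overlap}
\int_Q\min(f,\wh f)\ge\alpha(Q)-N^{-1/4}\ge\alpha(Q)/2 .
\end{equation}
Choose \(C\) with \(\PP(|Z|>C\ell)\le e^{-\ell^2}/4\). Both \(\mu\) and \(\mu_m\) then give mass at least \(e^{-\ell^2}/4\) to \(Q^{(C\ell)}\). Hence \(f,\wh f\ge e^{-C\ell^2}\) on \(Q^{(4)}\). Markov's inequality places \(Q^{(4)}\) inside \(B(0,e^{C\ell^2})\), so \eqref{eq:above} gives \(\phi,\wh\phi\le e^{C\ell^2}\) there. Lemma~\ref{lem:reg}(i), the density bound, and \(\wt\alpha|\wt\phi|\le C\) give \(\phi,\wh\phi\ge-e^{C\ell^2}\) on \(Q^{(3)}\).

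Thus Lemma~\ref{lem:stab} applies with \(\wt\cR=\cR\) and \(H=N^{C_1\eta}\), where \(C_1\) does not depend on \(\eta\). Take \(J=\lceil N^{1/(4d+8)}\rceil\), so that \(J^{d+1}\cR\le C/J\). Fix \(\eta\) so small that \(H\le A\) and \(H^3\le J^{\kappa/2}\). The first assertion follows.

On a heavy cube, \(a_j^2\le C(1+\phi^2+\wh\phi^2)\). Integrating against \(\min(f,\wh f)\) and using \eqref{eq:overlap}, we get
\[
a_j^2\alpha(Q_j)\le C\int_{Q_j}(1+\phi^2)d\alpha+C\int_{Q_j}\wh\phi^2d\wh\alpha .
\]
Since \(\alpha(Q_0)\ge1/2\), this gives \(|a_0|\le C\). Since \(|j|\le C|u|/\ell\) on \(Q_j\), the last assertion follows from \eqref{eq:m2}.
\end{proof}

\begin{theorem}[Remainder bound]\label{thm:rem}
Assume \eqref{eq:standing} and \((\mu,\nu)\in\cM\). There is a random variable \(\chi\ge0\) such that
\[
\E\chi^2\le C,\qquad \E(\sqrt N\cR-\omega\chi)_+\le CN^{-c}.
\]
In particular, \(b_N=\sqrt N\,\E\cR=\sqrt N(\E\wh T-T)\) lies in \([0,C\omega]\). Also \(N\E\cR^2\le C\).
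\end{theorem}

\begin{proof}
The measure \(\wh\alpha-\alpha\) has total mass zero. With high probability, Lemma~\ref{lem:cubes} therefore gives
\[
\begin{aligned}
(\wh\alpha-\alpha)(\wh\phi_A-\phi)
={}&\sum_{j\ne0,\ Q_j\ \mathrm{heavy}}(a_j-a_0)(\wh\alpha-\alpha)(Q_j)\\
&+O(N^{-c})\|\wh f-f\|_1+\int_\cL(\wh\phi_A-\phi-a_0)(\wh f-f).
\end{aligned}
\]
The second line is negligible after multiplication by \(\sqrt N\). For its first term, use \eqref{eq:hell}. For the integral of \(\wh\phi_A\), use \eqref{eq:cs} with \(B=\cL\), then \eqref{eq:m3} and \eqref{eq:trunc}. The centered variables \((\wh\alpha-\alpha)(\phi\ind_\cL)\) and \((\wh\alpha-\alpha)(\cL)\) have variance \(O(N^{-1-c})\) by \eqref{eq:m3}.

By the Cauchy--Schwarz inequality, the sum is at most \(C\omega\chi_\mu/\sqrt N\), where
\[
\chi_\mu^2=N\sum_{j\ne0}\frac{(\wh\alpha-\alpha)(Q_j)^2}{|j|^{d_0}\alpha(Q_j)},
\qquad \E\chi_\mu^2\le\sum_{j\ne0}|j|^{-d_0}<\infty .
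\]
With \(\chi=C(\chi_\mu+\chi_\nu)\), \eqref{eq:dual} and \eqref{eq:trunc} show that \((\sqrt N\cR-\omega\chi)_+\) is negligible. It remains only to prove \(N\E\cR^2\le C\).

We use the Efron--Stein argument of \citep{dBL19,dBGL24}. Given the data, realize an optimal coupling as \((X_\iota+Z,V)\), where \(\iota\) is uniform on \(\{1,\ldots,m\}\) and independent of \(Z\). Let \(v_i\) be the mean of \(|V|^p\) given \(\iota=i\). Replace \(X_i\) by an independent copy \(X_i'\) and keep \((\iota,Z,V)\). The new cost \(\wh T^{(i)}\) satisfies
\[
(\wh T^{(i)}-\wh T)_+\le Cm^{-1}(1+|X_i'|^p+v_i).
\]
Since \(m^{-1}\sum v_i^2\le\int|v|^{2p}d\wh\beta\), we get \(\sum_i\E(\wh T^{(i)}-\wh T)_+^2\le C/m\). The second sample is treated in the same way, so \(\Var\wh T\le C/N\). Thus \(\sqrt N\cR\) has bounded variance. It also has a bounded median by the preceding paragraph, and hence a bounded second moment.
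\end{proof}

\subsection{Variance estimation and normal approximation}
Let \(I=\frac12Q_0\) and \(\bar h=h-\mu h\). Since \(\mu(I^c)\le C\ell^{-q}\), H\"older's inequality gives
\begin{equation}\label{eq:htail}
\mu(\bar h^2\ind_{I^c})\le C\mu(I^c)^{1-2p/q}\le C\omega^2 .
\end{equation}
The next lemma controls the empirical potentials under the population law.

\begin{lemma}\label{lem:out}
Put \(\zeta=\wh\phi-\phi-a_0\) and \(\xi=\zeta*\gamma_\sigma=\wh h-h-a_0\). With high probability,
\[
\|\xi\|_{L_{r_0}(\mu)}\le\|\zeta\|_{L_{r_0}(\alpha)}\le C,\qquad
\|\xi\|_{L_2(\mu)}\le\|\zeta\|_{L_2(\alpha)}\le C\omega,\qquad
\|\xi\ind_I\|_{L_2(\mu)}\le CN^{-c}.
\]
\end{lemma}

\begin{proof}
Since \((q-d)/q<q/(q+d)\), we can choose \(\theta>1/q\) with \(\theta(q-d)<q/(q+d)\). With high probability all observations lie in \(B(0,N^\theta)\). Lemma~\ref{lem:reg}(iii) then gives \(|\wh\phi(u)|^{r_0}\le C(N^{\theta(q-d)}+\br u^{q-d})\). By \eqref{eq:hell}, \(\int(1+|\wh\phi|^{r_0})\Delta^2\) is negligible.

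As \(f\le2\wh f+2\Delta^2\), the bounds \eqref{eq:m1} and \eqref{eq:m2} now give \(\alpha|\zeta|^{r_0}\le C\) and \(\alpha(\zeta^2\ind_{Q_0^c})\le C\omega^2\). On \(Q_0\) we have \(|\zeta|\le CN^{-c}\). With Jensen's inequality, this proves the first two claims. For the third, \(X\in I\) and \(X+Z\notin Q_0\) force \(|Z|\ge\ell/4\). Hence
\[
\mu(\xi^2\ind_I)\le\sup_{Q_0}\zeta^2+\|\zeta\|_{L_{r_0}(\alpha)}^2\,\PP(|Z|\ge\ell/4)^{1-2/r_0}\le CN^{-c}.\qedhere
\]
\end{proof}

We use the estimator of \citep[Proposition~4.11]{YZ26} with an even split. Compute the convolved potentials \(\wh h^{\rm tr},\wh k^{\rm tr}\) from the first \(\lfloor m/2\rfloor\) and \(\lfloor n/2\rfloor\) observations. Let \(\wh V_\mu,\wh V_\nu\) be their empirical variances on the remaining observations, and set
\[
\wh\tau^2=(1-\lambda)\wh V_\mu+\lambda\wh V_\nu .
\]
The proofs above use only that both sample sizes are of order \(N\). So Lemma~\ref{lem:out} also holds for the training potentials, with the same cube \(I\).

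\begin{theorem}[Rate of the variance estimator]\label{thm:var}
Assume \eqref{eq:standing}. Uniformly over \(\cM\),
\[
\PP(|\wh\tau^2-\tau^2|>C\omega^2)\le CN^{-c}.
\]
\end{theorem}

\begin{proof}
With high probability \(\|\wh h^{\rm tr}\|_{L_{r_0}(\mu)}\le C\), and \(r_0>2\). Conditioning on the training data, we obtain
\begin{equation}\label{eq:holdout}
\wh\tau^2=(1-\lambda)\Var_\mu\wh h^{\rm tr}+\lambda\Var_\nu\wh k^{\rm tr}+o_* .
\end{equation}
With \(\xi\) computed from the training data, Lemma~\ref{lem:out} and \eqref{eq:htail} give, with high probability,
\[
|\Var_\mu\wh h^{\rm tr}-\Var_\mu h|
\le\mu\xi^2+2|\mu(\xi\bar h\ind_I)|+2|\mu(\xi\bar h\ind_{I^c})|\le C\omega^2 .\qedhere
\]
\end{proof}

To get the exact order of the normal approximation error, we separate the remainder from the main Gaussian fluctuation. Let \(\cF\) be the \(\sigma\)-field that records which observations fall in \(I\), together with the values of all other observations. Put
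\[
\bar\mu=\E[\mu_m\mid\cF]=\mu_m|_{I^c}+\mu_m(I)\,\mu(\cdot\mid I),
\]
and define \(\bar\nu\) likewise. Set
\[
S=\sqrt N\{T(\bar\mu,\bar\nu)-T\},\qquad
\tau_I^2=(1-\lambda)\mu(I)\Var_\mu(h\mid I)+\lambda\nu(I)\Var_\nu(k\mid I).
\]
We have \(\Var_\mu h-\mu(I)\Var_\mu(h\mid I)=\mu(\bar h^2\ind_{I^c})+\{\mu(\bar h\ind_{I^c})\}^2/\mu(I)\). So \eqref{eq:htail} gives
\begin{equation}\label{eq:tauI}
0\le\tau^2-\tau_I^2\le C\omega^2 .
\end{equation}

\begin{lemma}[Decoupling]\label{lem:dec}
Fix \(\delta>0\). Uniformly over \(\cM_\delta\), we have \(\E S=b_N+O(N^{-c})\) and
\[
\sup_t\left|\PP\{\sqrt N(\wh T-T)\le t\}-\E\,\Phi\Bigl(\frac{t-S}{\tau_I}\Bigr)\right|\le CN^{-c}.
\]
\end{lemma}

\begin{proof}
Let \(\bar\cR=T(\bar\mu,\bar\nu)-\bar\mu h-\bar\nu k\). Then \(\sqrt N(\wh T-T)=W+S+\Gamma\), where
\[
W=\sqrt N\{(\mu_m-\bar\mu)h+(\nu_n-\bar\nu)k\},\qquad \Gamma=\sqrt N(\cR-\bar\cR).
\]
The cost is a supremum of linear functionals, so Jensen's inequality gives
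\begin{equation}\label{eq:jensen}
0\le\bar\cR\le\E[\cR\mid\cF].
\end{equation}
Hence \(\E\Gamma\ge0\), and \(\E\Gamma^2\le C\) by Theorem~\ref{thm:rem}.

Let \(g=(\mu_m-\bar\mu)*\varphi_\sigma\), which has integral zero. Since \(T(\bar\mu,\bar\nu)\ge\bar\mu\wh h+\bar\nu\wh k\), the difference \(\cR-\bar\cR\) is at most \(\int\zeta g\) plus its analogue for the second marginal. We have
\[
\int|\zeta g|\le\|g\|_1\sup_{Q_0}|\zeta|+\|\zeta\|_{L_2(\alpha)}\Bigl(\int_{Q_0^c}g^2/f\Bigr)^{1/2}.
\]
Given \(\cF\), the observations in \(I\) are i.i.d.\ with law \(\mu(\cdot\mid I)\). Therefore
\[
\E g(u)^2\le\frac1m\int_I\varphi_\sigma(u-x)^2\mu(dx)\le\frac{f(u)}m\sup_{x\in I}\varphi_\sigma(u-x).
\]
This gives \(\E\|g\|_1\le CN^{-1/2}\) and \(\E\int_{Q_0^c}g^2/f\le CN^{-1}e^{-c\ell^2}\). By Lemmas~\ref{lem:cubes} and~\ref{lem:out}, \(\Gamma_+\) is negligible. It follows that \(\E|\Gamma|\le2\E\Gamma_+\le CN^{-c}\). As \(\E W=0\), this proves the claim about \(\E S\).

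Given \(\cF\), the variable \(W\) is a sum of independent centered terms with total variance \(\tau_I^2+o_*\). Their absolute moments of order \(r=\min(3,q/p)>2\) sum to at most \(CN^{1-r/2}\). Also \(\tau_I\ge\delta/2\) by \eqref{eq:tauI}. Thus \(\sup_t|\PP(W\le t\mid\cF)-\Phi(t/\tau_I)|\) is negligible. The lemma follows because \(S\) is \(\cF\)-measurable, \(\Gamma\) is negligible, and \(\Phi\) is Lipschitz.
\end{proof}

\begin{theorem}[Normal approximation with its leading error]\label{thm:normal}
Assume \eqref{eq:standing} and fix \(\delta>0\). Uniformly over \(\cM_\delta\),
\[
\sup_t\left|\PP\{\sqrt N(\wh T-T)\le t\wh\tau\}-\Phi(t-b_N/\tau)\right|\le C\omega^2 .
\]
The same holds with \(\tau\) in place of \(\wh\tau\).
\end{theorem}

\begin{proof}
Write \(S=S_0+\sqrt N\bar\cR\). The variable \(S_0=\sqrt N\{(\bar\mu-\mu)h+(\bar\nu-\nu)k\}\) has second moment \(\tau^2-\tau_I^2\). Put
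\[
S_1=S_0+\min\{\sqrt N\bar\cR,\ \omega\,\E[\chi\mid\cF]\}.
\]
By Theorem~\ref{thm:rem}, \eqref{eq:tauI}, and \eqref{eq:jensen}, we have \(\E S_1^2\le C\omega^2\) and \(\E|S-S_1|\le CN^{-c}\). A second-order Taylor expansion around \(\E S_1=b_N+O(N^{-c})\) gives, uniformly in \(t\),
\[
\E\,\Phi\Bigl(\frac{t-S}{\tau_I}\Bigr)=\Phi\Bigl(\frac{t-b_N}{\tau_I}\Bigr)+O(\omega^2).
\]
For \(|y|\le1\) and \(|\eps|\le1/2\), we have \(\sup_x|\Phi((1+\eps)x-y)-\Phi(x-y)|\le C|\eps|\). By \eqref{eq:tauI} we may thus replace \(\tau_I\) by \(\tau\), and Lemma~\ref{lem:dec} proves the version with \(\tau\). Theorem~\ref{thm:var} gives \(|\wh\tau/\tau-1|\le C\omega^2\) with high probability. The same elementary bound then proves the version with \(\wh\tau\).
\end{proof}

\section{Lower bounds at separated alternatives}\label{sec:lower}
All examples are supported on the first coordinate axis. For such laws the cost and the potentials are those of the one-dimensional problem. Indeed, the one-dimensional potentials are feasible on \(\R^d\), and their value is attained by using equal noise in the other coordinates.

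On the line, let \(F,G\) be the distribution functions of \(\alpha,\beta\). The optimal map is \(\Theta=G^{-1}\circ F\), and
\begin{equation}\label{eq:1d}
\phi'(u)=p\,|u-\Theta(u)|^{p-1}\sgn(u-\Theta(u)).
\end{equation}
The same formula with \(\Theta^{-1}\) gives \(\psi'\).

\subsection{A three-point family}
Fix \(a,\eps_0\in(0,1/2]\) with \(a^q+2^{q+1}\eps_0\le K-1\). For a large constant \(\Lambda\), put
\[
R=\Lambda\sqrt{\log N},\qquad \eps=\eps_0R^{-q},\qquad
\rho=R^p\sqrt\eps=\sqrt{\eps_0}\,\Lambda^{p-q/2}\omega .
\]
For \(j\in\{1,2\}\), define
\[
\mu_{w,s}=(1-s)\{(1-w)\delta_0+w\delta_a\}+s\delta_R,\qquad
\nu_t=(1-t)\delta_0+t\delta_{jR},
\]
and write \(T(w,s,t)\) for their cost. Call the parameters \emph{admissible} if \(w\in[1/4,3/4]\) and \(s,t\in[\eps/2,2\eps]\). Admissible pairs belong to \(\cM\). The constants in terms of the form \(C/\Lambda\) or \(O(1/\Lambda)\) do not depend on \(\Lambda\). We fix \(\Lambda\) large enough to absorb these terms, so that \(\rho\asymp\omega\).

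\begin{lemma}\label{lem:family}
There is a constant \(\delta_0>0\) such that the following holds for admissible parameters.
\begin{enumerate}[label=(\roman*)]
\item We have \(c\le h(a)-h(0)\le C\), and the pair belongs to \(\cM_{\delta_0}\).
\item The vector \(R^{-p}\bigl(h(R)-h(0),\,k(jR)-k(0)\bigr)\) is bounded. Up to \(O(1/\Lambda)\), it equals
\[
\bigl(1,\ (j-1)^p-1\bigr)\ \text{ if }s-t\ge N^{-2},\qquad
\bigl((j-1)^p-j^p,\ j^p\bigr)\ \text{ if }t-s\ge N^{-2}.
\]
\item If \(j=1\) and \((w,s',t')\) is also admissible, then
\[
\frac{T(w,s',t')-T(w,s,t)}{R^p}=|s'-t'|-|s-t|+O\Bigl(\frac{|s'-s|+|t'-t|}{\Lambda}+N^{-2}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The cost is convex in each of \(w,s,t\). By duality, it has the respective subgradients
\begin{equation}\label{eq:subgrad}
(1-s)\{h(a)-h(0)\},\qquad h(R)-(1-w)h(0)-wh(a),\qquad k(jR)-k(0).
\end{equation}
Using the same noise for both laws gives \(T(0,s,t)\le C\eps R^p\to0\) and \(T(1,s,t)\le C\). Comparing means gives \(T(w,s,t)\ge(a/5)^p\) for \(w\ge1/4\). The first subgradient lies between the slopes of the chords over \([0,w]\) and \([w,1]\), hence in \([c,C]\). It follows that \(\Var_\mu h\ge c\), which proves (i).

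Both unsmoothed laws lie in \([0,2R]\), so \(|u-\Theta(u)|\le2R\). By \eqref{eq:1d}, \(\phi\) and \(\psi\) are \(CR^{p-1}\)-Lipschitz. This gives the boundedness in (ii), as well as \(|h-\phi|,|k-\psi|\le CR^{p-1}\).

Choose \(r=C\sqrt{\log N}\), with \(C\) independent of \(\Lambda\), so that one-dimensional noise exceeds \(r-1\) with probability at most \(N^{-2}/3\). Then \(1-F\) is within \(N^{-2}/3\) of \(s\) on \([r,R-r]\), of \(1\) at \(-r\), and of \(0\) at \(R+r\). The same holds for \(1-G\) with \(t,jR\) in place of \(s,R\). Comparing these values gives, for \(u\in[r,R-r]\) and \(v\in[r,jR-r]\),
\[
\begin{array}{lll}
|\Theta(u)|\le r,&|\Theta^{-1}(v)-R|\le r&\text{if }s-t\ge N^{-2},\\[0.2em]
|\Theta(u)-jR|\le r,&|\Theta^{-1}(v)|\le r&\text{if }t-s\ge N^{-2}.
\end{array}
\]
The right side of \eqref{eq:1d} is monotone in \(\Theta(u)\). So if \(|\Theta-y|\le r\) on \([r,R-r]\), with \(y\in[0,2R]\), integration gives
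\[
\phi(R)-\phi(0)=|R-y|^p-|y|^p+O(rR^{p-1}).
\]
The same computation applies to \(\psi\). Since \(r/R=O(1/\Lambda)\), this proves (ii).

For (iii), move \(s\) and then \(t\), and integrate \eqref{eq:subgrad}. Along each segment, the formula in (ii) applies outside an interval of length at most \(2N^{-2}\). On that interval the subgradient is \(O(R^p)\).
\end{proof}

We record two facts for \(w=1/2\). For any functions \(\wt h,\wt k\),
\begin{equation}\label{eq:varformula}
\begin{aligned}
\Var_\mu\wt h&=\tfrac14(1-s)\{\wt h(a)-\wt h(0)\}^2+s(1-s)\bigl\{\wt h(R)-\tfrac12\wt h(0)-\tfrac12\wt h(a)\bigr\}^2,\\
\Var_\nu\wt k&=t(1-t)\{\wt k(jR)-\wt k(0)\}^2 .
\end{aligned}
\end{equation}
The cube \(I\) contains \(0\) and \(a\), but not \(R\) or \(2R\). Hence Lemma~\ref{lem:out} gives
\begin{equation}\label{eq:core}
\wh h^{\rm tr}(a)-\wh h^{\rm tr}(0)=h(a)-h(0)+o_* .
\end{equation}

\subsection{Sharpness of the upper bounds}
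\begin{theorem}[Exact worst-case rates]\label{thm:sharp}
Assume \eqref{eq:standing}, and fix \(\delta\in(0,\delta_0]\) and \(z>0\). Then
\begin{align}
\sup_{\cM_\delta}\sqrt N\,\E|\cR|&\asymp\omega,\label{eq:s1}\\
\sup_{\cM_\delta}\sup_t\bigl|\PP\{\sqrt N(\wh T-T)\le t\wh\tau\}-\Phi(t)\bigr|&\asymp\omega,\label{eq:s2}\\
\sup_{\cM_\delta}\bigl[\Phi(z)-\PP\{\wh T-z\wh\tau/\sqrt N\le T\}\bigr]&\asymp\omega,\label{eq:s3}\\
\sup_{\cM_\delta}\bigl|\PP\{|\wh T-T|\le z\wh\tau/\sqrt N\}-(2\Phi(z)-1)\bigr|&\asymp\omega^2.\label{eq:s4}
\end{align}
Statements \eqref{eq:s2} and \eqref{eq:s3} also hold with \(\tau\) in place of \(\wh\tau\).
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:rem} and~\ref{thm:normal}. For \eqref{eq:s4} we also use the uniform expansion
\begin{equation}\label{eq:even}
\Phi(y-x)-\Phi(-y-x)=2\Phi(y)-1-y\Phi'(y)x^2+O(x^4).
\end{equation}

For the lower bounds take \(j=1\), \(w=1/2\), and \(t=\eps\). Write \(\wh s=\mu_m\{R\}\) and \(\wh t=\nu_n\{R\}\). For both choices of \(s\) below, these lie in \([\eps/2,2\eps]\) except with probability \(Ce^{-cN\eps}\). All costs are at most \(R^p\), so this exception does not affect the moment bounds that follow.

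First let \(s=\eps\). Jensen's inequality given \(\wh s\), followed by Lemma~\ref{lem:family}(iii), yields
\[
b_N\ge\sqrt N\,\{\E T(\tfrac12,\wh s,\eps)-T\}\ge\tfrac12\sqrt NR^p\,\E|\wh s-\eps|-O(N^{-1})\ge c\rho .
\]
The last step is the binomial central limit theorem, since \(m\eps\to\infty\). This proves \eqref{eq:s1}. As \(\tau\le C\), Theorem~\ref{thm:normal} gives \eqref{eq:s2} and \eqref{eq:s3}.

For \eqref{eq:s4}, let \(s=\eps+\sqrt{\eps/N}\). Here \(\bar\mu=\mu_{1/2,\wh s}\) and \(\bar\nu=\nu_{\wh t}\). The variable
\[
Z_N=\sqrt{N/\eps}\,\{(\wh s-s)-(\wh t-t)\}
\]
converges in law to a standard normal \(Z_\infty\), and each of its two terms has a bounded fourth moment. By Lemma~\ref{lem:family}(iii), \(S/\rho\) is within \(C/\Lambda\) of \(|1+Z_N|-1\) in \(L_4\). Now \(\bigl||1+x|-1\bigr|\le|x|\), strictly for \(x<-1\). Hence \(\theta_0=\E(|1+Z_\infty|-1)^2<1\), and
\[
\E S^2\le(\theta_0+C/\Lambda)\rho^2,\qquad \E S^4\le C\rho^4 .
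\]

The training measures belong to the same family, and their parameters are admissible with high probability. Their masses at \(R\) differ by at least \(N^{-2}\) with high probability. Indeed, given one mass, at most one value of the other violates this, and each binomial value has probability \(O((N\eps)^{-1/2})\). Apply Lemma~\ref{lem:family} to the training pair. With \eqref{eq:holdout}, \eqref{eq:varformula}, and \eqref{eq:core}, it shows that with high probability
\[
\wh\tau^2\ge\tau_1^2:=\tau_I^2+(1-C/\Lambda)\rho^2 .
\]
Now use Lemma~\ref{lem:dec} at \(\pm z\tau_1\), and \eqref{eq:even} with \(y=z\tau_1/\tau_I\) and \(x=S/\tau_I\). The coverage probability is at least
\[
2\Phi(z)-1+\frac{z\Phi'(z)}{\tau_I^2}\{\tau_1^2-\tau_I^2-\E S^2\}-O(\rho^4).
\]
The expression in braces is at least \((1-\theta_0-C/\Lambda)\rho^2\ge c\rho^2\).
\end{proof}

\begin{theorem}[Minimax lower bound for the variance]\label{thm:varlower}
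Assume \eqref{eq:standing} and \(\delta\in(0,\delta_0]\). Every estimator \(\wh V\) based on the two samples satisfies
\[
\sup_{\cM_\delta}\PP(|\wh V-\tau^2|\ge c\omega^2)\ge\tfrac12-C/N .
\]
\end{theorem}

\begin{proof}
Take \(j=2\), \(w=1/2\), \(t=\eps\), and \(s_\pm=\eps\pm N^{-2}\). The two laws of the data are within \(2mN^{-2}\le C/N\) in total variation. So the two high-probability events given by \eqref{eq:core} intersect, and the two values of \(h(a)-h(0)\) differ by \(O(N^{-c})\). By \eqref{eq:varformula} and Lemma~\ref{lem:family}, the asymptotic variances satisfy
\[
\tau_-^2-\tau_+^2=\rho^2\bigl[(1-\lambda)\{(2^p-1)^2-1\}+\lambda4^p+O(1/\Lambda)\bigr]\ge c\rho^2 .
\]
The events \(\{|\wh V-\tau_\pm^2|<(\tau_-^2-\tau_+^2)/2\}\) are disjoint. Their probabilities under the respective laws therefore sum to at most \(1+C/N\).
\end{proof}

\subsection{Arbitrary one-sided confidence bounds}
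A bound that equals \(-\infty\) or \(+\infty\) according to a coin toss has exact coverage. Condition \eqref{eq:tight} below excludes such procedures. The Wald bound satisfies it when \(A_0\) is large.

\begin{theorem}[Coverage error of every root-\(N\) bound]\label{thm:any}
Assume \eqref{eq:standing}, and fix \(\delta\in(0,\delta_0]\), \(z\in\R\), and \(A_0>0\). Let \(\wh L\) be a possibly randomized statistic with
\begin{equation}\label{eq:tight}
\inf_{\cM_\delta}\PP(|\wh L-T|\le A_0/\sqrt N)\ge\tfrac12 .
\end{equation}
Then
\[
\sup_{\cM_\delta}|\PP(\wh L\le T)-\Phi(z)|\ge\frac{c\,\omega}{\sqrt{\log\log N}} .
\]
The same holds with \(\wh L<T\) in place of \(\wh L\le T\), and hence for upper confidence bounds.
\end{theorem}

\begin{proof}
We treat \(\wh L\le T\); the proof for the strict inequality is identical. Put \(y_0=\sqrt{\log(1/\rho)}\asymp\sqrt{\log\log N}\). Suppose that the coverage error is at most \(\theta^2\rho/y_0\) throughout \(\cM_\delta\), where \(\theta\in(0,1)\) is fixed. We derive a contradiction for small \(\theta\) and large \(N\). The constants \(c,C\) below do not depend on \(\theta\).

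\emph{The local model.} Take \(j=1\) and
\[
w=\tfrac12+x/\sqrt N,\qquad s=\eps+y\sqrt{\eps/N},\qquad t=\eps,
\]
where \(|x|\le x_0+2\), \(|y|\le y_0\), and \(x_0\) is a constant. These parameters are admissible. Denote the law of the data by \(\PP_{x,y}\), and put
\[
g(x,y)=\sqrt N\{T(w,s,\eps)-T(\tfrac12,\eps,\eps)\},\qquad
L=\sqrt N\{\wh L-T(\tfrac12,\eps,\eps)\}.
\]
By Lemma~\ref{lem:family} and \eqref{eq:subgrad}, the difference quotients of \(g\) in \(x\) lie in \([c,C]\), and
\begin{equation}\label{eq:corner}
\tfrac12\rho|y|-N^{-1}\le g(x,y)-g(x,0)\le2\rho|y|+N^{-1}.
\end{equation}
Fix \(x_0\) so that \(g(-x_0,0)<-A_0\) and \(g(x_0,0)>A_0\).

For any event \(E\), the probability \(\PP_{x,y}(E)\) is a polynomial in \((x,y)\). Shift \((x,y)\) by complex numbers \((x',y')\) with \(|x'|\le1\). The three masses \(\pi_i\) of \(\mu_{w,s}\) change by numbers \(d_i\) with \(\sum d_i=0\) and \(\sum|d_i|^2/\pi_i\le C(1+|y'|^2)/N\). The Cauchy--Schwarz inequality gives
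\[
|\PP_{x+x',y+y'}(E)|^2\le\Bigl(1+\sum|d_i|^2/\pi_i\Bigr)^m\le e^{C(1+|y'|^2)}.
\]
Cauchy's estimates now have two consequences. First, the partial derivatives of \(\PP_{x,y}(E)\) of order at most two are bounded on the real parameter range. Second, on \([-y_0,y_0]\) the Taylor polynomial at zero of \(y\mapsto\PP_{x,y}(E)\) of degree \(D\) has error at most \(2^{-D}e^{C(1+4y_0^2)}\). We choose \(D\le Cy_0^2\) so that this error is at most \(\rho^2\).

\emph{The corner forces a small derivative.} Fix \(|x|\le x_0\) and define
\[
\Pi(x',y)=\PP_{x',y}\{L\le g(x,0)\}-\Phi(z).
\]
For \(|y|\le y_0\), let \(u(y)\) solve \(g(x-u(y),y)=g(x,0)\). By \eqref{eq:corner},
\[
c\rho|y|-C/N\le u(y)\le C\rho|y|+C/N .
\]
The coverage assumption says that
\begin{equation}\label{eq:similar}
|\Pi(x-u(y),y)|\le\theta^2\rho/y_0 .
\end{equation}
It follows that \(|\Pi(x,y)|\le C\rho(|y|+1/y_0)\).

Let \(P\) be the above Taylor polynomial of \(\Pi(x,\cdot)\), and let \(P_1(y)=\{P(y)-P(0)\}/y\). Then \(|P_1(y)|\le C\rho\{1+1/(y_0|y|)\}\). Write \(\|P_1\|\) for the maximum of \(|P_1|\) on \([-y_0,y_0]\). Bernstein's inequality for polynomials, \(|P_1'(y)|\le D\|P_1\|(y_0^2-y^2)^{-1/2}\), gives \(|P_1'|\le Cy_0\|P_1\|\) on \([-1,1]\). For a small constant \(c_1\) and \(|y|\le c_1/y_0\), we therefore have \(|P_1(y)|\le|P_1(c_1/y_0)|+\|P_1\|/2\). Hence \(\|P_1\|\le C\rho\), and \(|P_1'|\le C\rho y_0\) on \([-1,1]\).

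Now set \(y=\theta/y_0\). Since \(P(y)+P(-y)-2P(0)=y\{P_1(y)-P_1(-y)\}\), we obtain
\[
|\Pi(x,y)+\Pi(x,-y)-2\Pi(x,0)|\le C\theta^2\rho/y_0+2\rho^2 .
\]
On the other hand, \eqref{eq:similar} and the bound on second derivatives give
\[
\Pi(x,\pm y)=u(\pm y)\,\partial_1\Pi(x,0)+O(\theta^2\rho/y_0)+O(\rho/y_0^2),
\qquad |\Pi(x,0)|\le\theta^2\rho/y_0 .
\]
As \(u(y)+u(-y)\ge c\theta\rho/y_0\), we conclude that \(|\partial_1\Pi(x,0)|\le C\theta\) for large \(N\).

\emph{Contradiction.} Taylor's formula gives \(|\Pi(x+\theta,0)|\le C\theta^2\). Comparing this with the coverage assumption at \((x+\theta,0)\) shows that
\[
\PP_{x+\theta,0}(E_x)\le C\theta^2,\qquad E_x=\{g(x,0)<L\le g(x+\theta,0)\}.
\]
Under \(\PP_{x+\theta,0}\), the likelihood ratio \(d\PP_{0,0}/d\PP_{x+\theta,0}\) has fourth moment at most \((1+C/N)^m\le C\). H\"older's inequality gives \(\PP_{0,0}(E_x)\le C\theta^{3/2}\). At most \(2x_0/\theta+1\) of the events \(E_x\) cover \(\{|L|\le A_0\}\). So \eqref{eq:tight} implies \(1/2\le C\theta^{1/2}\), which is false for small \(\theta\).
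\end{proof}

\section{Extensions and limitations}\label{sec:ext}
The examples above change with \(N\). Placing a gap at every scale, with dyadic atoms as in \citep{CMP25}, gives one pair that is nearly as bad at all large sample sizes.

\begin{proposition}[A fixed pair]\label{prop:fixed}
Assume \eqref{eq:standing}. There is a pair in \(\cM\), independent of \(m,n\), with \(T\ge c\) and \(\tau\ge c\), such that for every fixed \(z\in\R\) and all large \(N\),
\[
\Phi(z)-\PP\{\sqrt N(\wh T-T)\le z\wh\tau\}\ge\frac{c\,\omega}{\log\log N}.
\]
\end{proposition}

\begin{proof}
Let \(e_i=\eps_0i^{-2}2^{-iq}\), \(\bar e=\sum_{i\ge1}e_i\), and
\[
\mu=\frac{1-\bar e}2(\delta_0+\delta_a)+\sum_{i\ge1}e_i\delta_{2^i},\qquad
\nu=(1-\bar e)\delta_0+\sum_{i\ge1}e_i\delta_{2^i}.
\]
This pair lies in \(\cM\). As \(F<G\), \eqref{eq:1d} shows that \(\phi\) is strictly increasing, so \(T>0\) and \(\Var_\mu h>0\). By Theorem~\ref{thm:normal}, it suffices to prove \(b_N\ge c\omega/\log\log N\).

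Let \(r\) be as in the proof of Lemma~\ref{lem:family}, and now let \(R\) be the power of two in \([4r,8r)\). Neither law charges \((R,2R)\), and both give \([2R,\infty)\) the same mass \(t\asymp R^{-q}(\log R)^{-2}\). Let \(\mu^-\) and \(\mu^+\) be \(\mu\) conditioned on \([0,R]\) and on \([2R,\infty)\). The function \(g(s)=T((1-s)\mu^-+s\mu^+,\nu)\) is convex. If \(\phi_s\) is the corresponding potential, a subgradient at \(s\in(0,1)\) is
\[
D(s)=\E[\phi_s(X^++Z)-\phi_s(X^-+Z)],\qquad X^\pm\sim\mu^\pm .
\]
Put \(s_\pm=t\pm N^{-2}\). The optimal map \(\Theta_s\) decreases with \(s\), so \(\phi_{s_+}-\phi_{s_-}\) is nondecreasing. As in Lemma~\ref{lem:family}, \(\Theta_{s_+}\le R+r\) and \(\Theta_{s_-}\ge2R-r\) on \([R+r,2R-r]\). By \eqref{eq:1d}, \(\phi_{s_+}-\phi_{s_-}\) increases by at least \(2(R-2r)^p\) across this interval. Restricting the expectation to \(|Z|\le r\) gives \(D(s_+)-D(s_-)\ge cR^p\).

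By convexity, for all \(s\in[0,1]\),
\[
g(s)-g(t)\ge\frac{D(s_+)+D(s_-)}2(s-t)+\frac{D(s_+)-D(s_-)}2\bigl(|s-t|-2N^{-2}\bigr).
\]
Let \(\wh s=\mu_m([2R,\infty))\). Jensen's inequality gives \(\E\wh T\ge\E g(\wh s)\). Since \(\E\wh s=t\) and \(\E|\wh s-t|\ge c\sqrt{t/N}\), we get \(b_N\ge cR^p\sqrt t\ge c\omega/\log\log N\).
\end{proof}

\begin{remark}[The smoothed distance]
The Wald interval for \(T^{1/p}\) is based on \(p\wh T^{1-1/p}\sqrt N(\wh T^{1/p}-T^{1/p})\). On \(\cM_\delta\), with high probability, this differs from \(\sqrt N(\wh T-T)\) by at most \(C\sqrt N(\wh T-T)^2\). The difference is negligible, so Lemma~\ref{lem:dec} is unaffected. Hence \eqref{eq:s2}--\eqref{eq:s4} also hold for the Wald statistic of the distance.
\end{remark}

Several questions remain. A factor \(\sqrt{\log\log N}\) separates Theorem~\ref{thm:any} from the rate of the one-sided Wald bound. For two-sided intervals, our lower bound concerns only the Wald interval, and the example produces overcoverage. Theorem~\ref{thm:any} limits calibration in absolute value and does not forbid conservative bounds. Indeed, Theorems~\ref{thm:rem} and~\ref{thm:normal} show that replacing \(z\) by \(z+C\omega\) makes the one-sided Wald bound conservative on \(\cM_\delta\) for large \(N\). We have not treated \(p=1\), the null, \(q\le d+2p\), or sample sizes of different orders. The constants are not optimized, so the results do not quantify the error at a particular moderate sample size.

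\section{Conclusion}
For \(p>1\), \(q>d+2p\), fixed smoothing, and comparable samples, the Gaussian-smoothed cost is asymptotically linear uniformly over a moment ball. Its potentials, however, are determined by the data only across distances of order \(\sqrt{\log N}\). At separated, nondegenerate alternatives, this scale sets the worst-case accuracy of inference. The normalized bias and the Berry--Esseen error have order \((\log N)^{-(q-2p)/4}\). The minimax error for the variance and the two-sided Wald coverage error have the square of that order. No root-\(N\) one-sided procedure improves the order of the Wald bound's coverage error by more than a factor \(\sqrt{\log\log N}\).

\section*{Data availability statement}
This work uses no data.

\end{document}
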